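# The Exact Error Floor of Constrained Optimization with a Relative-Error Gradient Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradients are known only up to a relative error $\varepsilon$, a constrained convex problem can usually be solved only up to a residual error. We determine this error floor for every compact convex set, under both norm-wise and coordinate-wise errors. It is governed by a single length $\rho$, the minimax regret of linear optimization over the set. No method can guarantee less than $\rho$ times the largest gradient norm. We attain this value, with constant one, at the accelerated rate $O(T^{-2}+\varepsilon^2T^{-1})$, by replacing the projection with a fixed-point step. The same method attains the local floor $\rho\|\nabla f(x^*)\|+L\rho^2/2$. On high-dimensional balls, improving the local floor by any constant factor requires exponentially many queries. Under norm-wise errors, $\rho$ is of order $\varepsilon^2$ precisely on strongly convex sets. Under coordinate-wise errors, it vanishes precisely on boxes.

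## 1. Introduction

### 1.1. Problem formulation

We ask how accurately a constrained problem can be solved when every gradient carries an adversarial relative error. The problem is

$$\min\{f(x):x\in\mathcal C\},\tag{P}$$

where

- $f:\mathbb R^n\to\mathbb R$, $n\ge2$, has an $L$-Lipschitz gradient and, unless stated otherwise, is convex;
- $\mathcal C$ is compact and convex, with diameter $R>0$ and circumradius $r$;
- $x^*$ is an optimal solution, $f_{\rm opt}:=f(x^*)$, $M:=\max_{x\in\mathcal C}\|\nabla f(x)\|$, and $M_*:=\|\nabla f(x^*)\|$.

Fix $\varepsilon\in(0,1)$. In the terminology of Hallak & Levy (2024), an *Erroneous Oracle* answers a query $x$ with any vector $\hat g$ such that

$$\|\hat g-\nabla f(x)\|\le\varepsilon\|\nabla f(x)\|\qquad\textbf{(EO)},\tag{1}$$

and a *Coordinate-Wise Erroneous Oracle* answers with any $\hat g$ such that

$$|\hat g_i-\nabla f(x)_i|\le\varepsilon|\nabla f(x)_i|\quad\text{for all }i\qquad\textbf{(CWEO)}.\tag{2}$$

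Condition (1) goes back to Polyak (1987) and models compressed or estimated gradients. Condition (2) models floating-point gradients. A *method* knows $\mathcal C$, $L$ and $\varepsilon$, queries the oracle at finitely many points of $\mathcal C$, and outputs a point of $\mathcal C$.

Without constraints, gradient descent converges to the optimal value for every $\varepsilon<1$. With constraints, the gradient need not vanish at the solution, so neither does the error. Hallak & Levy (2024) proved that the conditional gradient method reaches the level $2\varepsilon MR$ at the rate $O(1/T)$, and that the level is zero on a box with a CWEO. They also obtained a multiplicative guarantee on certain sets. Their results leave open what the best level is on a given set, and how fast it can be reached.

**Example 1.1** (the floor depends on the set and on the method)**.** *Let $f$ be linear with $M=1$. An EO reveals the direction of $\nabla f$ up to the angle $\arcsin\varepsilon$. On the unit disk, trusting the oracle costs at most $1-\sqrt{1-\varepsilon^2}\approx\varepsilon^2/2$, far less than $2\varepsilon MR=4\varepsilon$. On a segment orthogonal to $\hat g$, either endpoint can cost $\varepsilon R$, while the midpoint costs at most $\varepsilon R/2$.*

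Linear objectives thus pose a one-shot game: see $\hat g$, pick a feasible point, and pay its suboptimality divided by $\|\nabla f\|$. We call the value of this game the *resolution* $\rho$ (Definition 2.2). Our main result is that smooth convex objectives have the same floor as linear ones. For every set, both oracles and every $\varepsilon<1$, an accelerated method satisfies

$$f(w^T)-f_{\rm opt}\le\min\Big\{M\rho,\;M_*\rho+\frac{L\rho^2}2\Big\}+E_T,\qquad E_T:=\frac{4LR^2}{T^2}+\frac{72\varepsilon^2LR^2}{T},\tag{3}$$

after $T$ queries. The contributions are as follows.

- We prove (3), and show that the coefficient $\rho$ of $M$ and $M_*$ cannot be reduced on any set, by any randomized method, with any number of queries.
- We show that the term $L\rho^2/2$ is also sharp, including its constant, on high-dimensional balls (either oracle) and cubes (EO). Going below it requires exponentially many queries.
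- We obtain the minimax rate on a high-dimensional ball with an EO. It is $\Theta(Lr^2/T^2+\varepsilon^2M_*r+\varepsilon^4Lr^2)$.
- We characterize the sets with $\rho=O(\varepsilon^2)$ under an EO and those with $\rho=0$ under a CWEO.
- The optimal step can be expensive to compute. With an EO, ordinary projections give (3) with $2\rho$ in place of $\rho$. The factor $2$ is optimal for methods that see $\mathcal C$ only through subexponentially many projections or linear minimizations.

**Outline.** Section 2 defines and evaluates the resolution. Section 3 presents the methods, Section 4 the upper bounds, and Section 5 the lower bounds. Section 6 treats multiplicative guarantees, nonconvex objectives and weaker oracles. Table 1 lists the floors.

*Table 1. Limiting guarantees as $T\to\infty$. Each entry in the fourth column has a matching lower bound.*

| Oracle | Set and measure | Hallak & Levy (2024) | This work | Section |
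|---|---|---|---|---|
| EO, CWEO | any set, convex $f$ | $2\varepsilon MR$ | $M\rho$ | 4, 5.1 |
| EO | ball | $4\varepsilon Mr$ | $(1-\sqrt{1-\varepsilon^2})Mr$ | 2, 4 |
| EO | cube, $n\to\infty$ | $4\varepsilon Mr$ | $(1-o(1))\,\varepsilon Mr$ | 2, 4 |
| CWEO | sets with no floor | boxes | only boxes | 2 |
| EO | ball, multiplicative ratio | $\frac{1-\varepsilon}{1+\varepsilon}$ | $\sqrt{1-\varepsilon^2}$ | 6.1 |
| EO, CWEO | any set, nonconvex gap | $\frac{2\varepsilon}{1-\varepsilon}MR$ | $M\rho$ in expectation | 6.2 |

**Literature.** Most work on relative errors concerns unconstrained problems. Accelerated methods were studied by Gannot (2022), Kornilov et al. (2025) and Vasin et al. (2025; 2026). The best convex rate we are aware of is $O(T^{-2}+\varepsilon^2T^{-1})/(1-\varepsilon)$, due to Tyurin et al. (2026), as reported by Vasin & Gasnikov (2026). The form of $E_T$ is therefore known without constraints, and Remark 4.5 recovers that result. Vasin & Gasnikov (2026) also show that span methods cannot attain a pure $O(T^{-2})$ rate at a fixed $\varepsilon$.

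With constraints, one can treat the error as an additive error of size $\varepsilon M$. The accelerated method of d'Aspremont (2008) and the inexact conditional gradient analysis of Freund & Grigas (2016) then give floors of order $\varepsilon MR$; see also Devolder et al. (2014). These floors depend on $\mathcal C$ only through its size, and can exceed the true one by a factor of order $1/\varepsilon$ under an EO.

The game defining $\rho$ is a minimax regret problem of the kind studied in robust linear programming (Inuiguchi & Sakawa, 1995). Such problems can be NP-hard (Averbakh & Lebedev, 2005). Lemma 2.3 adapts the midpoint argument of Kasperski & Zieliński (2006). Our accelerated template is that of Auslender & Teboulle (2006) and Tseng (2008). Kakade et al. (2009) also build a substitute for projection from an approximate linear oracle, by a different construction for online learning. Our exponential lower bounds hide a random direction by concentration of measure, as Singer & Vondrák (2015) did for erroneous function values. The new ingredient is the fixed-point step (5) with its inequality (6), which carries the exact linear floor through acceleration.

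**Notation.** The norm is Euclidean, $\mathbb B[x,d]$ is the closed ball of radius $d$ around $x$, and $P_{\mathcal C}$ is the projection onto $\mathcal C$. We write

$$h(p):=\max_{x\in\mathcal C}\langle p,x\rangle,\qquad \mathrm{LMO}(g):=\operatorname*{argmin}_{x\in\mathcal C}\langle g,x\rangle,\qquad\Delta(g,s):=\langle g,s\rangle+h(-g).$$

Here $\mathrm{LMO}(g)$ is a set, and $\Delta(g,s)\ge0$ is the suboptimality of $s\in\mathcal C$ for the linear objective $g$. The *depth* of $x\in\mathcal C$ is the largest $d\ge0$ with $\mathbb B[x,d]\subseteq\mathcal C$.

### 1.2. Mathematical preliminaries

We use three classical facts.

- *Descent lemma.* $f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac L2\|x-y\|^2$ for all $x,y$.
- *Kakutani's theorem* (Kakutani, 1941). A set-valued map from $\mathcal C$ to itself with nonempty convex values and a closed graph has a fixed point.
- *Hoeffding's inequality* (Hoeffding, 1963). For independent $\sigma_i\in\{\pm1\}$ and $a\ne0$, we have $\Pr(|\sum_ia_i(\sigma_i-\mathbb E\sigma_i)|\ge t)\le2e^{-t^2/(2\|a\|^2)}$.

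The next lemma converts a length into a function gap, as in the analysis of normalized subgradient methods (Nesterov, 2004).

**Lemma 1.2** (from lengths to values)**.** *Let $u,y\in\mathcal C$, $g=\nabla f(y)$ and $\lambda\ge0$. Then*

$$f(y)+\langle g,u-y\rangle+\lambda\|g\|\le f(u)+\Psi_u(\lambda),\qquad\Psi_u(\lambda):=\min\Big\{M\lambda,\;\|\nabla f(u)\|\lambda+\frac{L\lambda^2}2\Big\}.$$

*Proof.* Convexity gives the bound with $M\lambda$ and settles the case $g=0$. If $g\ne0$, the left side is the linearization of $f$ at $y$ evaluated at $u+\lambda g/\|g\|$. It is therefore at most $f(u+\lambda g/\|g\|)$, and the descent lemma at $u$ gives the second bound. □

## 2. The Erroneous Oracle and its Resolution

Let $\mathcal D$ be the set of $n\times n$ matrices of operator norm at most one for the EO, and the set of diagonal such matrices for the CWEO. Define

$$U(c):=\{(I+\varepsilon D)c:D\in\mathcal D\}.$$

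**Lemma 2.1** (gradients consistent with an answer)**.** *Let $c=\hat g/(1-\varepsilon^2)$. Then $\hat g$ is a valid answer for the gradient $g$ if and only if $g\in U(c)$.*

*Proof.* Expanding the squares gives

$$\|g-\hat g\|^2-\varepsilon^2\|g\|^2=(1-\varepsilon^2)\big(\|g-c\|^2-\varepsilon^2\|c\|^2\big).$$

So (1) is equivalent to $g\in\mathbb B[c,\varepsilon\|c\|]=U(c)$. For (2), apply the identity to each coordinate. □

**Definition 2.2** (resolution)**.** The resolution of the oracle on $\mathcal C$ is

$$\rho:=\max_{\|c\|=1}\;\min_{s\in\mathcal C}\;\max_{g\in U(c)}\frac{\Delta(g,s)}{\|g\|}.$$

The extrema are attained, since the ratio is continuous in $(c,s,D)$ on a compact set. By homogeneity, the set

$$S^*(c):=\{s\in\mathcal C:\Delta(g,s)\le\rho\|g\|\text{ for all }g\in U(c)\}\tag{4}$$

is nonempty for every $c\in\mathbb R^n$. We also record the cost of trusting the oracle:

$$\rho_{\rm LMO}:=\sup\{\Delta(g,s)/\|g\|:c\ne0,\ s\in\mathrm{LMO}(c),\ g\in U(c)\}.$$

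**Lemma 2.3** (trusting the oracle)**.** *We have $\rho\le\rho_{\rm LMO}\le\varepsilon R$. Moreover, $\rho_{\rm LMO}\le2\rho$ for the EO, and $\rho_{\rm LMO}\le2\rho/(1-\varepsilon)$ for the CWEO.*

*Proof.* The first inequality is immediate. Let $s\in\mathrm{LMO}(c)$, $g\in U(c)$ and $\hat g=(1-\varepsilon^2)c$. For every $u\in\mathcal C$,

$$\langle g,s-u\rangle\le\langle g-\hat g,s-u\rangle\le\varepsilon R\|g\|.$$

Next, let $s^*\in S^*(c)$, and let $g'\in U(c)$ be such that $g+g'$ is a positive multiple of $c$. Then $s$ minimizes $\langle g+g',\cdot\rangle$ over $\mathcal C$, so

$$\Delta(g,s)\le\Delta(g,s)+\Delta(g',s)\le\Delta(g,s^*)+\Delta(g',s^*)\le\rho(\|g\|+\|g'\|).$$

For the EO, take $g'$ to be the reflection of $g$ in the line $\mathbb Rc$, so that $\|g'\|=\|g\|$. For the CWEO, take $g'=2c-g$, so that $\|g'\|\le\frac{1+\varepsilon}{1-\varepsilon}\|g\|$. □

Let $r_{\rm sc}\in(0,\infty]$ be the infimum of the radii $b$ for which $\mathcal C$ is an intersection of balls of radius $b$. The set is *strongly convex* if $r_{\rm sc}<\infty$. The following theorem is proved in Appendix A.

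**Theorem 2.4** (geometry of the resolution)**.**

1. *For the EO and every set, $\dfrac{\varepsilon^2R}{2\pi}\le\rho\le\varepsilon r$.*
2. *For the EO, a ball has $\rho=\rho_{\rm LMO}=(1-\sqrt{1-\varepsilon^2})r$, and a cube has $\rho\ge\varepsilon r\sqrt{1-1/n}$.*
3. *For the EO and every set, $\lim_{\varepsilon\to0}2\rho/\varepsilon^2=r_{\rm sc}$.*
4. *For the CWEO, a box has $\rho=0$. Every other set has $\rho>0$ for all $\varepsilon>0$, and $\liminf_{\varepsilon\to0}\rho/\varepsilon^2>0$.*

The CWEO resolution never exceeds the EO resolution, because its sets $U(c)$ are smaller. The cube is a best possible set for the CWEO and, among sets of a given circumradius, an asymptotically worst one for the EO.

## 3. Methods

### 3.1. The Accelerated Response Method

**Definition 3.1** (response rule)**.** A response rule is a set-valued map $S$ from $\mathbb R^n$ to $\mathcal C$ with nonempty convex values and a closed graph. A pair $(u,\lambda)\in\mathcal C\times[0,\varepsilon R]$ is a *comparator* for $S$ if

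$$\langle g,s-u\rangle\le\lambda\|g\|\qquad\text{for all }q\in\mathbb R^n,\ s\in S(q),\ g\in U(q).$$

Both $\mathrm{LMO}$ and $S^*$ are response rules. Indeed, for each fixed $D$, the inequality in (4) is closed in $(c,s)$ and affine in $s$.

Accelerated methods need steps that stay close to the previous point, whereas $S^*(c)$ can jump across $\mathcal C$ when the oracle changes its answer. For exact linear minimization, the remedy is the projection $z^+=P_{\mathcal C}(z-ac)$, whose optimality condition reads $z^+\in\mathrm{LMO}(c+(z^+-z)/a)$. We impose the same condition on an arbitrary response rule:

$$z^+\in S\Big(c+\frac{z^+-z}{a}\Big).\tag{5}$$

The rule need not be monotone or come from any minimization problem, but the step always exists.

**Lemma 3.2** (existence of the step)**.** *For every response rule, $z\in\mathcal C$, $c\in\mathbb R^n$ and $a>0$, there is $z^+\in\mathcal C$ satisfying (5).*

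*Proof.* Apply Kakutani's theorem to $x\mapsto S(c+(x-z)/a)$. □

**Algorithm 1: Accelerated Response Method (ARM)**

> **Input:** a response rule $S$ and $w^0=z^0\in\mathcal C$.
>
> **for** $t=1,\dots,T$ **do**
> 1. set $a_t=t/(4L)$, $\eta_t=2/(t+1)$ and $y^t=(1-\eta_t)w^{t-1}+\eta_tz^{t-1}$;
> 2. query $y^t$, receive $\hat g^t$, and set $c^t=\hat g^t/(1-\varepsilon^2)$;
> 3. find $z^t\in S\big(c^t+(z^t-z^{t-1})/a_t\big)$;
> 4. set $w^t=(1-\eta_t)w^{t-1}+\eta_tz^t$.
>
> **Output:** $w^T$.

All queries are feasible, and step 3 makes no oracle calls. For $S=\mathrm{LMO}$, step 3 is $z^t=P_{\mathcal C}(z^{t-1}-a_tc^t)$, and the ARM is a standard accelerated projected gradient method.

### 3.2. The Minimax Conditional Gradient

For Section 6 we also need the method of Frank & Wolfe (1956) with $S^*$ in place of linear minimization.

**Algorithm 2: Minimax Conditional Gradient (MCG)**

> **Input:** $w^0\in\mathcal C$ and step sizes $\eta_t\in[0,1]$.
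>
> **for** $t=0,\dots,T-1$ **do**
> 1. query $w^t$, receive $\hat g^t$, and choose $s^t\in S^*(\hat g^t)$;
> 2. set $w^{t+1}=w^t+\eta_t(s^t-w^t)$.

Since $S^*$ is invariant under positive scaling, the MCG uses only the direction of each answer.

## 4. General Analysis

A relative error acts on the answer as a linear map. The step (5) splits the answer into a part handled by the response rule and a part proportional to the displacement, and the error splits accordingly. The first part costs the floor. The second is absorbed by the squared displacement.

**Lemma 4.1** (three-point inequality)**.** *Let $z^+$ satisfy (5), and let $(u,\lambda)$ be a comparator for $S$. Then every $g\in U(c)$ satisfies*

$$a\langle g,z^+-u\rangle+\tfrac14\|z^+-z\|^2\le a\lambda\|g\|+\tfrac12\|z-u\|^2-\tfrac12\|z^+-u\|^2+9\varepsilon^2R^2.\tag{6}$$

*Proof.* Write $g=(I+\varepsilon D)c$ with $D\in\mathcal D$. Set $v=z-z^+$, $q=c-v/a$ and $g'=(I+\varepsilon D)q$. Then $z^+\in S(q)$, $g'\in U(q)$, and

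$$ag=ag'+v+\varepsilon Dv.$$

We take the inner product of each term with $z^+-u$. The comparator property and $\lambda\le\varepsilon R$ give

$$a\langle g',z^+-u\rangle\le a\lambda\|g'\|\le a\lambda\|g\|+(1+\varepsilon)\lambda\|v\|\le a\lambda\|g\|+2\varepsilon R\|v\|.$$

For the other two terms,

$$\langle v,z^+-u\rangle=\tfrac12\|z-u\|^2-\tfrac12\|z^+-u\|^2-\tfrac12\|v\|^2,\qquad\varepsilon\langle Dv,z^+-u\rangle\le\varepsilon R\|v\|.$$

Add the three relations and use $3\varepsilon R\|v\|\le\frac14\|v\|^2+9\varepsilon^2R^2$. □

**Theorem 4.2** (ARM against any comparator)**.** *For every response rule $S$, every comparator $(u,\lambda)$ and every $T\ge1$, the ARM satisfies*

$$f(w^T)\le f(u)+\Psi_u(\lambda)+E_T.$$

*Proof.* Let $A_t=t(t+1)/(8L)$. Then $A_t=A_{t-1}+a_t$, $\eta_t=a_t/A_t$ and $LA_t\eta_t^2\le1/2$. Put $g^t=\nabla f(y^t)$ and $\ell_t(x)=f(y^t)+\langle g^t,x-y^t\rangle$. Since $w^t-y^t=\eta_t(z^t-z^{t-1})$, the descent lemma and $\ell_t\le f$ give

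$$\begin{aligned}A_tf(w^t)&\le A_t\ell_t(w^t)+\tfrac14\|z^t-z^{t-1}\|^2\\&\le A_{t-1}f(w^{t-1})+a_t\ell_t(u)+a_t\langle g^t,z^t-u\rangle+\tfrac14\|z^t-z^{t-1}\|^2.\end{aligned}$$

By Lemma 2.1, $g^t\in U(c^t)$. Apply Lemma 4.1 to the last two terms, and then Lemma 1.2 to $\ell_t(u)+\lambda\|g^t\|$. This yields

$$A_tf(w^t)\le A_{t-1}f(w^{t-1})+a_t\big(f(u)+\Psi_u(\lambda)\big)+\tfrac12\|z^{t-1}-u\|^2-\tfrac12\|z^t-u\|^2+9\varepsilon^2R^2.$$

Sum over $t=1,\dots,T$ and divide by $A_T$. The remainder is at most $(R^2/2+9T\varepsilon^2R^2)/A_T\le E_T$. □

**Theorem 4.3** (acceleration to the exact floor)**.** *For every set, either oracle and every $\varepsilon\in(0,1)$, the ARM with $S=S^*$ satisfies (3). More precisely, if $x^*$ has depth $d$, then*

$$f(w^T)-f_{\rm opt}\le\Psi_{x^*}\big(\max\{\rho-d,0\}\big)+E_T.$$

*In particular, there is no floor when $d\ge\rho$.*

*Proof.* The inclusion $\mathbb B[x^*,d]\subseteq\mathcal C$ gives $\Delta(g,x^*)\ge d\|g\|$. Hence, for $s\in S^*(q)$ and $g\in U(q)$,

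$$\langle g,s-x^*\rangle=\Delta(g,s)-\Delta(g,x^*)\le(\rho-d)\|g\|.$$

Since $\rho\le\varepsilon R$, the pair $(x^*,\max\{\rho-d,0\})$ is a comparator. Apply Theorem 4.2. □

For the EO, Theorem 2.4 gives $72\varepsilon^2R\le144\pi\rho\le453\rho$, so (3) implies

$$f(w^T)-f_{\rm opt}\le M_*\rho+\frac L2\Big(\rho+\frac{453R}{T}\Big)^2.$$

Every accuracy $\delta\ge2M_*\rho+L\rho^2$ is therefore reached in $O(1+\sqrt{LR^2/\delta})$ queries, the same order as with exact gradients.

**Corollary 4.4** (ordinary projections)**.** *With $S=\mathrm{LMO}$, Theorem 4.3 holds with $\rho_{\rm LMO}$ in place of $\rho$. This length is at most $2\rho$ for the EO and at most $2\rho/(1-\varepsilon)$ for the CWEO. It equals $\rho$ on a ball with an EO and on a box with a CWEO.*

*Proof.* Repeat the proof of Theorem 4.3, and use Lemma 2.3 and Theorem 2.4. □

The bounds of Hallak & Levy (2024) suggested that projections are more sensitive to relative errors than linear minimization. Corollary 4.4 shows that a projection method reaches the same level $M\rho_{\rm LMO}$ that trusting the linear minimizer can already cost on linear objectives.

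**Remark 4.5** (unconstrained problems)**.** Suppose an unconstrained minimizer lies in $\mathbb B[x^0,R_0]$. Take $\mathcal C=\mathbb B[x^0,r]$ with $r=R_0/\sqrt{1-\varepsilon^2}$. The minimizer has depth at least $r-R_0$, which is the EO resolution. Corollary 4.4 gives the error $E_T$ with $R^2=4R_0^2/(1-\varepsilon^2)$. This is the rate of Tyurin et al. (2026), including its dependence on $1-\varepsilon$.

**Remark 4.6** (computing the step)**.** The analysis uses $z^+$ only through (6). For fixed $(g,u,\lambda)$, that inequality is convex in $z^+$ and does not involve $f$. Step 3 may therefore return any point of $\mathcal C$ that satisfies (6) for all $g\in U(c)$ and all comparators. This is a convex feasibility problem with infinitely many constraints, and Kakutani's theorem serves only to prove its feasibility. We do not claim that it can be solved in polynomial time for general $\mathcal C$.

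## 5. Lower Bounds

Throughout this section $w$ denotes the output of a method. For a given $M_0\ge0$, we write $\psi(t):=M_0t+Lt^2/2$.

### 5.1. The floor on every set

**Theorem 5.1** (the resolution cannot be beaten)**.** *Fix any set, either oracle, and any randomized method. There are a nonzero linear function $f$ and a valid oracle such that*

$$\mathbb Ef(w)-f_{\rm opt}\ge M\rho=M_*\rho.$$

*This holds even if infeasible queries are allowed.*

*Proof.* Let $c$ attain the maximum in Definition 2.2, and answer every query with $(1-\varepsilon^2)c$. By Lemma 2.1, this oracle is valid for $f=\langle g,\cdot\rangle$ for every $g\in U(c)$. The point $s=\mathbb Ew\in\mathcal C$ does not depend on $g$, and the expected error is $\Delta(g,s)$. By the choice of $c$, some $g\in U(c)$ has $\Delta(g,s)\ge\rho\|g\|$. □

Together, Theorems 4.3 and 5.1 identify $\rho$ as the smallest constant $\lambda$ for which a limiting error of $\lambda M$ can be guaranteed. By Theorem 2.4, every smooth convex objective can be minimized to arbitrary accuracy with a CWEO if and only if $\mathcal C$ is a box.

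### 5.2. The quadratic term

**Theorem 5.2** (the local floor on a ball)**.** *Let $\mathcal C=\mathbb B[0,r]$, let the oracle be an EO, and let $M_0\ge0$. For every deterministic method making $T\le n-3$ queries, there are a convex quadratic $f$ with $M_*=M_0$ and a valid oracle such that*

$$f(w)-f_{\rm opt}\ge M_*\rho+\frac{L\rho^2}2.$$

*This holds even if infeasible queries are allowed and exact function values are supplied.*

*Proof.* Let $\bar p=\sqrt{1-\varepsilon^2}\,e_1$. Answer each query $x$ with the value $\psi(r-\langle\bar p,x\rangle)$ and the vector $-\psi'(r-\langle\bar p,x\rangle)\bar p$. After the run, choose a unit vector $v$ orthogonal to $e_1$, to all queries and to $w$. Set $p=\bar p+\varepsilon v$ and $f(x)=\psi(r-\langle p,x\rangle)$.

Since $\|p\|=1$ and $\|p-\bar p\|=\varepsilon$, all values were exact and all answers were valid. The minimizer is $rp$, with $f_{\rm opt}=0$ and $M_*=M_0$. Finally, $r-\langle p,w\rangle\ge r-r\|\bar p\|=\rho$. □

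**Corollary 5.3** (minimax rate on a ball)**.** *Let $\mathcal C=\mathbb B[0,r]$, let the oracle be an EO, and let $n\ge T+3$. Over convex $f$ with $M_*\le M_0$, the worst-case error of the best deterministic $T$-query method is, up to absolute constants,*

$$\frac{Lr^2}{T^2}+\varepsilon^2M_0r+\varepsilon^4Lr^2.$$

*The ARM with ordinary projections attains it.*

*Proof.* Here $\varepsilon^2r/2\le\rho\le\varepsilon^2r$. The upper bound follows from Corollary 4.4 and $2\varepsilon^2/T\le T^{-2}+\varepsilon^4$. Theorem 5.2 gives the last two terms of the lower bound. For the first, we use the classical bound for exact oracles: in these dimensions, every deterministic method has error $\Omega(Lr^2/T^2)$ on some convex $L$-smooth function with an unconstrained minimizer in $\mathbb B[0,r]$ (Nemirovski & Yudin, 1983; Drori, 2017). Such a function has $M_*=0$. □

The term $L\rho^2/2$ can be removed by exhaustive search. For example, if $M_*=0$, querying a fine net of $\mathcal C$ and returning the point with the shortest answer gives an arbitrarily small error. The next theorem, proved in Appendix B, shows that exponential effort is unavoidable.

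**Theorem 5.4** (exponential barrier)**.** *Consider either of the following settings, in both of which $\bar\rho\ge\rho$:*

- *$\mathcal C=\mathbb B[0,r]$ with either oracle, and $\bar\rho=(1-\sqrt{1-\varepsilon^2})r$;*
- *$\mathcal C=[-r/\sqrt n,r/\sqrt n]^n$ with an EO, and $\bar\rho=\varepsilon r$.*

*For every $\varepsilon,\gamma\in(0,1)$ there is $\kappa>0$ such that the following hold for all large $n$ and every randomized method making at most $e^{\kappa n}$ queries.*

1. *For each $M_0\ge0$, there are a convex quadratic with $M_*=M_0$ and a valid oracle for which $f(w)-f_{\rm opt}\ge\psi((1-\gamma)\bar\rho)$ with probability at least $1-e^{-\kappa n}$.*
2. *On the ball, there are a convex quadratic with a minimizer of depth $(1-\gamma)\bar\rho$ and a valid oracle for which $f(w)-f_{\rm opt}\ge L(\gamma\bar\rho)^2/8$ with the same probability.*

Part 2 and Theorem 4.3 give a sharp threshold on the ball. If a minimizer has depth at least $\bar\rho$, the error tends to zero at a dimension-free rate. At any fixed smaller depth, reaching high accuracy can require exponentially many feasible queries, even though the constraint is inactive at that minimizer.

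### 5.3. Black-box access to the feasible set

The rule $S^*$ uses global knowledge of $\mathcal C$. Without such knowledge, the factor $2$ in Corollary 4.4 is optimal. The proof is in Appendix B.

**Theorem 5.5** (the factor two)**.** *For every $\varepsilon,\gamma\in(0,1)$ there is $\kappa>0$ such that the following holds for all large $n$. Suppose a randomized method accesses $\mathcal C$ only through at most $e^{\kappa n}$ projections and linear minimizations. Then there are a set $\mathcal C$, a linear $f$ and an EO for which, with probability at least $1-e^{-\kappa n}$, the output is infeasible or has error at least $(2-\gamma)M\rho$.*

## 6. Special Scenarios

The proofs for this section are in Appendix C.

### 6.1. Multiplicative guarantees

Suppose $0\in\mathcal C$. For $\theta\in[0,1]$, define

$$S_\theta(c):=\Big\{s\in\mathcal C:\langle g,s\rangle\le\theta\min_{u\in\mathcal C}\langle g,u\rangle\text{ for all }g\in U(c)\Big\}.$$

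Let $\theta_*$ be the largest $\theta$ for which all these sets are nonempty. It exists by compactness, since $0\in S_0(c)$ and the sets decrease with $\theta$.

**Theorem 6.1** (the optimal ratio)**.**

1. *If $f(0)\le0$, the ARM with $S=S_{\theta_*}$ satisfies $f(w^T)\le\theta_*f_{\rm opt}+E_T$.*
2. *For each $\theta\in(\theta_*,1]$ there is $\zeta>0$ such that every randomized method has $\mathbb Ef(w)\ge\theta f_{\rm opt}+\zeta$ for some linear $f$ and some valid oracle.*
3. *On $\mathbb B[0,r]$ with an EO, $\theta_*=\sqrt{1-\varepsilon^2}$, and ordinary projections attain this ratio.*

On the ball, the rescaled method of Hallak & Levy (2024) has ratio $(1-\varepsilon)/(1+\varepsilon)$ and rate $O(1/T)$, and it queries infeasible points. Theorem 6.1 reduces the loss from about $2\varepsilon$ to about $\varepsilon^2/2$, using feasible queries only.

### 6.2. Nonconvex objectives and direction-only oracles

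For nonconvex $f$, we measure stationarity by the gap $G(x):=\Delta(\nabla f(x),x)$. We also consider a weaker, *direction-only* oracle, which may multiply each valid answer by an arbitrary positive number. For this oracle the local floor is exact on every set, with no limit on the number of queries.

**Theorem 6.2** (MCG attains the exact floors)**.** *Fix any set and either oracle.*

1. *Let $f$ be possibly nonconvex, let $\eta_t=1/\sqrt T$, and let $w$ be uniform on the iterates $w^0,\dots,w^{T-1}$ of the MCG. Then*
$$\mathbb EG(w)\le M\rho+\frac{f(w^0)-f_{\rm opt}+LR^2/2}{\sqrt T}.$$
*No randomized method can guarantee a smaller coefficient of $M$.*
2. *Let $f$ be convex, let the oracle be direction-only, and let $\eta_t=2/(t+2)$. Then*
$$f(w^T)-f_{\rm opt}\le M_*\rho+\frac{L\rho^2}2+\frac{2LR^2}{T+2}.$$
*For every $M_0>0$, every randomized method has expected error at least $M_0\rho+L\rho^2/2$ on some instance with $M_*=M_0$.*

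## 7. Conclusions and Future Work

For smooth objectives, the worst-case cost of relative gradient errors on a convex set is already visible on linear functions. Curvature of the set reduces this cost from first to second order in $\varepsilon$, and acceleration does not increase it.

Three questions remain open here. First, for the EO and CWEO we proved the term $L\rho^2/2$ sharp only on the sets in Section 5.2. It would be useful to know how many queries are needed to pass it on a general set. Second, we do not claim that the term $\varepsilon^2LR^2/T$ is optimal when the floor is much smaller than $\varepsilon^4LR^2$. Third, it is not clear on which explicitly described polytopes the exact floor can be attained in polynomial time.

## A. Proofs for Section 2

*Proof of Theorem 2.4.* Let $\alpha=\arcsin\varepsilon$. For the EO, the directions of vectors in $U(c)$ are exactly those within angle $\alpha$ of $c$.

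Given orthonormal $v_1,v_2$, put $v(\varphi)=v_1\cos\varphi+v_2\sin\varphi$ and $H(\varphi)=h(v(\varphi))$. Take $s\in S^*(-v(\varphi))$ and add the two inequalities $\Delta(-v(\varphi\pm\alpha),s)\le\rho$. Since $v(\varphi+\alpha)+v(\varphi-\alpha)=2\cos\alpha\,v(\varphi)$ and $\langle v(\varphi),s\rangle\le H(\varphi)$, we obtain

$$H(\varphi+\alpha)+H(\varphi-\alpha)-2\cos\alpha\,H(\varphi)\le2\rho.\tag{7}$$

We average over planar directions, in the spirit of Nordlander (1960). Integrating (7) gives

$$\rho\ge\frac{1-\cos\alpha}{2\pi}\int_0^{2\pi}H(\varphi)\,d\varphi.\tag{8}$$

**Part 1.** Choose $v_1$ along a diameter of $\mathcal C$. Then $H(\varphi)+H(\varphi+\pi)\ge R|\cos\varphi|$, so the integral in (8) is at least $2R$. The lower bound follows from $1-\cos\alpha\ge\varepsilon^2/2$.

For the upper bound, let $\mathcal C\subseteq\mathbb B[o,r]$, $\|c\|=1$ and $c_0=c\cos\alpha$. Every unit vector $g$ within angle $\alpha$ of $c$ satisfies $\|g-c_0\|^2\le1-\cos^2\alpha=\varepsilon^2$. Let $s$ minimize $\langle c_0,x\rangle+\frac\varepsilon{2r}\|x-o\|^2$ over $\mathcal C$. Strong convexity of this function gives $\langle c_0,s-u\rangle\le\frac\varepsilon{2r}(r^2-\|s-u\|^2)$ for all $u\in\mathcal C$. Therefore

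$$\langle g,s-u\rangle\le\frac\varepsilon{2r}\big(r^2-\|s-u\|^2\big)+\varepsilon\|s-u\|=\varepsilon r-\frac\varepsilon{2r}\big(r-\|s-u\|\big)^2\le\varepsilon r.$$

**Part 2.** On $\mathbb B[0,r]$ we have $H\equiv r$, so (8) gives $\rho\ge(1-\cos\alpha)r$. For unit vectors $c,g$ at angle at most $\alpha$, the point $-rc$ is the only element of $\mathrm{LMO}(c)$, and

$$\Delta(g,-rc)=r(1-\langle g,c\rangle)\le(1-\cos\alpha)r.$$

This proves the equalities for the ball. For the cube $[-r/\sqrt n,r/\sqrt n]^n$, use (7) at $\varphi=0$ with $v_1=e_1$ and $v_2=(0,1,\dots,1)/\sqrt{n-1}$. Its left side equals $2\varepsilon r\sqrt{1-1/n}$.

**Part 3.** We use two standard facts. First, $\mathcal C$ is an intersection of balls of radius $b$ if and only if $b\|\cdot\|-h$ is convex (Polovinkin, 1996). Second, a continuous positively homogeneous function on a plane is convex if and only if its restriction $K$ to the unit circle satisfies $K''+K\ge0$ as a distribution.

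Suppose $b\|\cdot\|-h$ is convex. It is then the support function of a set $\mathcal C'$ with $\mathcal C+\mathcal C'=\mathbb B[0,b]$. Let $s$ and $s'$ minimize $\langle c,\cdot\rangle$ over $\mathcal C$ and $\mathcal C'$. Then $s+s'$ minimizes it over the ball. For any $g$, the suboptimality of $s+s'$ in the ball is the sum of those of $s$ and $s'$, both of which are nonnegative. Part 2 now gives $\rho\le(1-\cos\alpha)b$, and hence $\limsup_{\varepsilon\to0}2\rho/\varepsilon^2\le r_{\rm sc}$.

Conversely, suppose $b:=\liminf_{\varepsilon\to0}2\rho/\varepsilon^2$ is finite. Rewrite (7) as

$$\frac{H(\varphi+\alpha)+H(\varphi-\alpha)-2H(\varphi)}{2(1-\cos\alpha)}+H(\varphi)\le\frac{\rho}{1-\cos\alpha}.$$

Passing to the limit along a suitable sequence gives $H''+H\le b$ as a distribution. Thus $b\|\cdot\|-h$ is convex on every plane through the origin, hence on $\mathbb R^n$. It follows that $r_{\rm sc}\le b$.

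**Part 4.** For the CWEO, every $g\in U(c)$ has the same signs as $c$. On a box this gives $\mathrm{LMO}(g)=\mathrm{LMO}(c)$, as observed by Hallak & Levy (2024), so $\rho=0$.

Now suppose $\liminf_{\varepsilon\to0}\rho/\varepsilon^2=0$. If $|v_i|\le|p_i|$ for all $i$, then $-(p\pm\varepsilon v)\in U(-p)$. The argument for (7) gives

$$h(p+\varepsilon v)+h(p-\varepsilon v)-2h(p)\le4\rho\|p\|.$$

Take any segment inside an open orthant. Choose $v\ne0$ parallel to it and short enough that $|v_i|\le|p_i|$ along the whole segment. Dividing by $\varepsilon^2$ and passing to the limit shows that $h$ has a nonpositive distributional second derivative along the segment. Since $h$ is convex, it is affine there.

So $h$ has a constant gradient $x^\sigma$ on the open orthant with sign vector $\sigma$. The subdifferential $\partial h(p)$ is the set of maximizers of $\langle p,\cdot\rangle$ over $\mathcal C$. Hence $x^\sigma\in\mathcal C$ is a maximizer for every $p$ in that orthant and, by continuity, in its closure. Taking $p=\sigma_ie_i$ for each $i$ shows that $x^\sigma$ is the corresponding vertex of the smallest box containing $\mathcal C$. All vertices of this box lie in $\mathcal C$, so $\mathcal C$ is the box.

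Finally, $\rho$ is nondecreasing in $\varepsilon$. If it vanishes at some $\varepsilon>0$, the lower limit above is zero and $\mathcal C$ is a box. □

## B. Proofs for Section 5

Theorem 5.4 follows from the next lemma, which applies to either oracle.

**Lemma B.1** (hidden direction)**.** *Let $0<\varepsilon'<\varepsilon$ and $0<\tau\le(\varepsilon-\varepsilon')/2$. Let $p$ be a random unit vector, and let $\bar p$ be a fixed vector that is always a valid answer for $p$ at error level $\varepsilon'$. Let $b$ be a fixed number with $m:=b-h(\bar p)>0$, and suppose that*

$$\Pr\big(|\langle p-\bar p,x\rangle|>\tau m\big)\le\beta\qquad\text{for every }x\in\mathcal C.$$

*Then the functions $f_p(x)=\psi(b-\langle p,x\rangle)$ have valid oracles at level $\varepsilon$ against which every randomized $T$-query method satisfies $f_p(w)\ge\psi((1-\tau)m)$ with probability at least $1-(T+1)\beta$.*

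*Proof.* For $x\in\mathcal C$, write $t=b-\langle p,x\rangle$ and $\bar t=b-\langle\bar p,x\rangle\ge m$. Call $x$ *good* if $|t-\bar t|\le\tau m$.At a good point, $t\ge(1-\tau)m>0$, and

$$|\psi'(\bar t)-\psi'(t)|\le L\tau m\le\frac\tau{1-\tau}\psi'(t).$$

Consider the reference answer $-\psi'(\bar t)\bar p$. Its relative error with respect to $\nabla f_p(x)=-\psi'(t)p$, in norm or in each coordinate as appropriate, is at most

$$\varepsilon'+\frac\tau{1-\tau}(1+\varepsilon')=\frac{\varepsilon'+\tau}{1-\tau}\le\varepsilon.$$

Let the oracle return the reference answer at good points and the exact gradient elsewhere.

Fix the method's random seed and run it on the reference answers. Its $T$ queries and its output do not depend on $p$. With probability at least $1-(T+1)\beta$, they are all good. On this event the actual run coincides with the reference run, and the claimed bound holds. □

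*Proof of Theorem 5.4.* Let $\tau\in(0,\varepsilon/3)$ be a small constant, fixed below. For $n\ge2/\tau$, choose an integer $k$ such that $\varepsilon':=1-2k/n$ lies in $[\varepsilon-3\tau,\varepsilon-2\tau]$.

*The ball.* Let $\sigma$ be uniform among the sign vectors with exactly $k$ positive entries. Set

$$p_i=\frac{1+\varepsilon'\sigma_i}{\sqrt{n(1-\varepsilon'^2)}},\qquad\bar p_i=\sqrt{\frac{1-\varepsilon'^2}{n}}=(1-\varepsilon'\sigma_i)p_i.$$

Since $\sum_i\sigma_i=-\varepsilon'n$, we have $\|p\|=1$. The last identity shows that $\bar p$ is a valid CWEO answer for $p$ at level $\varepsilon'$, and hence also a valid EO answer. Moreover,

$$h(p)=r,\qquad h(\bar p)=r\sqrt{1-\varepsilon'^2},\qquad p_i-\bar p_i=\frac{\varepsilon'(\sigma_i+\varepsilon')}{\sqrt{n(1-\varepsilon'^2)}}.$$

The law of $\sigma$ is that of independent signs with mean $-\varepsilon'$, conditioned on having $k$ positive entries. The conditioning event has probability at least $1/(n+1)$, because $k$ is a mode of the binomial distribution with parameters $n$ and $k/n$. Hoeffding's inequality therefore gives, for $x\in\mathcal C$ and $\xi>0$,

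$$\Pr\big(|\langle p-\bar p,x\rangle|>\xi r\big)\le2(n+1)e^{-\xi^2(1-\varepsilon^2)n/2}.\tag{9}$$

*The cube.* Let $\sigma\in\{\pm1\}^{n-1}$ be uniform, and set

$$p=\Big(\sqrt{1-\varepsilon'^2},\ \frac{\varepsilon'\sigma}{\sqrt{n-1}}\Big),\qquad\bar p=\sqrt{1-\varepsilon'^2}\,e_1.$$

Then $\|p\|=1$ and $\|p-\bar p\|=\varepsilon'$. The value $h(p)$ does not depend on $\sigma$, and $h(p)-h(\bar p)=\varepsilon'r\sqrt{1-1/n}$. Hoeffding's inequality gives, for $x\in\mathcal C$,

$$\Pr\big(|\langle p-\bar p,x\rangle|>\xi r\big)\le2e^{-\xi^2(n-1)/2}.\tag{10}$$

*Conclusion.* Each $f_p$ is a convex quadratic with Hessian $Lpp^\top$.

For part 1, take $b=h(p)$. Then $f_{\rm opt}=0$ and $M_*=M_0$. As $\tau\to0$ and $n\to\infty$, we have $m/\bar\rho\to1$. Fix $\tau$, depending only on $\varepsilon$ and $\gamma$, so that $(1-\tau)m\ge(1-\gamma)\bar\rho$ for all large $n$.

For part 2, take $M_0=0$ and $b=r-(1-\gamma)\bar\rho$. The point $bp$ is a minimizer of depth $(1-\gamma)\bar\rho$, and $f_{\rm opt}=0$. Here $m/\bar\rho\to\gamma$ as $\tau\to0$. Fix $\tau$ so that $(1-\tau)m\ge\gamma\bar\rho/2$.

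In both parts, $\xi=\tau m/r$ is bounded below by a positive constant depending only on $\varepsilon$ and $\gamma$. By (9) and (10), Lemma B.1 applies with $\beta=e^{-3\kappa n}$ for some $\kappa>0$ and all large $n$. If $T\le e^{\kappa n}$, its conclusion holds with probability at least $1-e^{-\kappa n}$. Averaging over $p$ gives a fixed instance with this property. □

*Proof of Theorem 5.5.* Choose $b\in(0,1)$ so small that $\varepsilon-2b\ge(2-\gamma)\varepsilon(1+b)/2$. Let $v=(0,\sigma/\sqrt{n-1})$ with $\sigma\in\{\pm1\}^{n-1}$ uniform. Set

$$\mathcal C=\operatorname{conv}\big(\mathbb B[0,b]\cup\{v\}\big),\qquad f(x)=\sqrt{1-\varepsilon^2}\,x_1-\varepsilon\langle v,x\rangle.$$

Then $M=1$, and the constant answer $\sqrt{1-\varepsilon^2}\,e_1$ is valid. The set lies in $\mathbb B[(1-b)v/2,(1+b)/2]$, so Theorem 2.4 gives $\rho\le\varepsilon(1+b)/2$.

Call $x$ *good* if $x=0$ or $|\langle v,x\rangle|<b\|x\|$. A fixed $x$ fails to be good with probability at most $2e^{-b^2(n-1)/2}$. For a good $x\ne0$, the extrema of $\langle x,\cdot\rangle$ over $\mathcal C$ are attained only at $\pm bx/\|x\|$. Hence both the linear minimizer and the projection of $x$ agree with those for $\mathbb B[0,b]$. At $x=0$, let both operations return $0$.

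Fix the random seed and run the method with the set $\mathbb B[0,b]$. For a small enough $\kappa>0$, a union bound shows that all its set queries and its output $w$ are good with probability at least $1-e^{-\kappa n}$. On this event the actual run is the same.

If $w$ is also feasible, then $\|w\|\le1$ and $|w_1|\le b$, so $f(w)\ge-2b$. Since $f_{\rm opt}\le f(v)=-\varepsilon$, the error is at least $\varepsilon-2b\ge(2-\gamma)\rho$. Averaging over $v$ gives a fixed instance. □

## C. Proofs for Section 6

*Proof of Theorem 6.1.* The map $S_{\theta_*}$ is a response rule for the same reasons as $S^*$. The point $\theta_*x^*$ is feasible, and $\langle g,s\rangle\le\langle g,\theta_*x^*\rangle$ for all $s\in S_{\theta_*}(q)$ and $g\in U(q)$. So $(\theta_*x^*,0)$ is a comparator. Theorem 4.2 and convexity give

$$f(w^T)\le f(\theta_*x^*)+E_T\le\theta_*f_{\rm opt}+(1-\theta_*)f(0)+E_T,$$

which proves part 1.

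For part 2, choose $c$ with $S_\theta(c)=\emptyset$. By compactness,

$$\zeta:=\min_{s\in\mathcal C}\max_{g\in U(c)}\Big(\langle g,s\rangle-\theta\min_{u\in\mathcal C}\langle g,u\rangle\Big)>0.$$

Answer every query with $(1-\varepsilon^2)c$, and take $f=\langle g,\cdot\rangle$ for a $g$ attaining the maximum at $s=\mathbb Ew$.

For part 3, on the ball we have $\min_u\langle g,u\rangle=-r\|g\|$. The inequality defining $S_\theta$ therefore reads $\Delta(g,s)\le(1-\theta)r\|g\|$. By Theorem 2.4, $\theta_*=1-\rho/r=\sqrt{1-\varepsilon^2}$ and $\mathrm{LMO}(c)\subseteq S_{\theta_*}(c)$. Thus $(\theta_*x^*,0)$ is also a comparator for $\mathrm{LMO}$. □

*Proof of Theorem 6.2.* The upper bounds follow the usual conditional gradient arguments (Jaggi, 2013; Lacoste-Julien, 2016). Let $g^t=\nabla f(w^t)$. Lemma 2.1 and the scale invariance of $S^*$ give $\Delta(g^t,s^t)\le\rho\|g^t\|$. By the descent lemma,

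$$f(w^{t+1})\le f(w^t)-\eta_t\big(G(w^t)-\rho\|g^t\|\big)+\frac{\eta_t^2LR^2}2.\tag{11}$$

For part 1, sum (11) with $\eta_t=1/\sqrt T$ and use $\|g^t\|\le M$. The lower bound is Theorem 5.1, since the gap of a linear function equals its suboptimality.

For part 2, let $F=f_{\rm opt}+M_*\rho+L\rho^2/2$. Using $G(w^t)\ge\langle g^t,w^t-x^*\rangle$ and Lemma 1.2 in (11), we get

$$f(w^{t+1})-F\le(1-\eta_t)\big(f(w^t)-F\big)+\frac{\eta_t^2LR^2}2.$$

Since $\eta_0=1$, this gives $f(w^1)-F\le LR^2/2$. Induction, with $(t+1)/(t+2)^2\le1/(t+3)$, then yields $f(w^T)-F\le2LR^2/(T+2)$.

For the lower bound, let $c$ attain the maximum in Definition 2.2, and answer every query with $c$. Choose $g\in U(c)$ with $\Delta(g,\mathbb Ew)\ge\rho\|g\|$, and set

$$f(x)=\psi\big(\Delta(g,x)/\|g\|\big).$$

This function is convex and $L$-smooth, with $f_{\rm opt}=0$ and $M_*=M_0$. On $\mathcal C$ its gradient is a positive multiple of $g$, so the answers are valid for a direction-only oracle. Since $\Delta(g,\cdot)$ is affine, Jensen's inequality gives $\mathbb Ef(w)\ge\psi(\rho)$. □
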